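# How Much Steering Can a Self-Reinforcing In-Context Learner Withstand, and for How Long?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent mean-field analysis of activation steering predicts a critical coefficient. Below it, a context score settles inside its natural range, and above it, the score leaves that range after a delay. We determine how large the coefficient and the delay can be for a model that learns from its context.

We treat steering as an exponential tilt. We consider all models in which the law of the next token's score is set by one bounded context score that is monotone in the earlier token scores. Suppose that, on i.i.d. token scores, the excess log-loss at position $t$ is $O(t^{-\gamma}\log t)$. We give an exact formula for the largest possible critical coefficient. It is positive for every $\gamma<1$ and zero at $\gamma=1$. For $\gamma=1$, a small coefficient $\lambda$, and a range of width $\Delta$, the latest possible exit time at any fixed confidence level is a tower of twos of height $\Delta/\lambda+\log^*(1/\lambda)+O(1)$.

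Both results concern the sampled process, and both fail without monotonicity. The extremal examples are general autoregressive models, and we do not claim that they are transformers.

## 1 Introduction

A steered language model reads its own output. Steering makes concept tokens more frequent, the model responds to their frequency, and the next intervention is added to that response. Anonymous (2027) model this loop through context scores that are weighted averages of token scores. In a deterministic approximation, their Corollary 1 gives a critical coefficient $\lambda_c$. The score stays below a boundary when $\lambda\le\lambda_c$, and the crossing time diverges as $\lambda\downarrow\lambda_c$.

One would like a large $\lambda_c$, and a late crossing when it is exceeded. A model that ignores its context achieves this trivially. A model that learns from its context faces a conflict, because steered text looks like evidence that the concept has become more common. Weighted averages are only one way of learning. A different use of the context might recognize the model's own steered output and discount it.

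We find the exact limits of this possibility. We keep the monotone feedback of Anonymous (2027), in distributional form, and allow any monotone function of the token scores in place of their weighted average.

**Contributions.** Within this class, and for steering by exponential tilt, we prove the following.

(i) The largest critical coefficient compatible with learning exponent $\gamma$ is an explicit number $\lambda_*(\gamma)$, and it is attained (Theorem 1). For a binary concept with log-odds range $[a,b]$, it is the smaller of $(b-a)/2$ and the root of
$$\log(1+e^{b-2\lambda})=\gamma\log(1+e^{b-\lambda}).$$

(ii) At $\gamma=1$, every positive coefficient leads to exit. As $\lambda\to0$, the latest possible exit time is a tower of exponentials, whose height we determine up to an additive constant (Theorem 2).

(iii) Monotonicity cannot be removed from either result (Proposition 1).

**Related work.** Taimeskhanov et al. (2026) derive the tilt for a single generation step, and Bigelow et al. (2025) describe steering and in-context evidence as additive in log-odds. Besides Anonymous (2027), the closest work is Taimeskhanov & Garreau (2026). They build on the ODE description of Blumer et al. (2026) and give a sufficient strength for collapse of a one-layer transformer. These works analyze given dynamics. We optimize over a class of models with unbounded memory and obtain matching bounds.

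In iterated retraining, Taori & Hashimoto (2023) bound bias amplification when fresh data keep arriving. Barzilai & Shamir (2025) construct families on which iterated maximum likelihood collapses arbitrarily fast. Here no fresh data arrive, and we ask how slow the drift can be.

Lemma 1 is a classical inequality of reliability theory (Moore & Shannon, 1956; Block & Savits, 1976). Our first construction uses Turán systems (Sidorenko, 1995). It carries information across separated scales, as does the monotone process of Bramson & Kalikow (1993). Our second construction uses upper confidence bounds and Hodges-type thresholding.

## 2 Theoretical Framework

We define the class of models and then state the two extremal results. Complete proofs are in Appendix A.

### 2.1 Notation and setup

Fix a prompt and a finite vocabulary $\mathcal V$. As in Eq. 2 of Anonymous (2027), steering with coefficient $\lambda\ge0$ acts by
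$$p_\lambda(y\mid c)\propto p_0(y\mid c)\,e^{\lambda r(y)},\tag{1}$$
where $r:\mathcal V\to\mathbb R$ is not constant. We call $x_t=r(y_t)$ the *token score* and put $R=r(\mathcal V)$.

Fix a law $\pi$ with full support on $R$, and let $\pi_\alpha(x)\propto\pi(x)e^{\alpha x}$. We call $\alpha$ the *level*. The symbols $\mathbb P_\alpha$ and $\mathbb E_\alpha$ refer to i.i.d. scores with law $\pi_\alpha$, and $\mathbb P$ refers to steered generation. For $u\in R^\circ:=R\setminus\{\max R\}$, define
$$H_u(\alpha):=-\log\mathbb P_\alpha(x\le u).$$
This function is positive and smooth, and $H_u'(\alpha)=\mathbb E_\alpha[x]-\mathbb E_\alpha[x\mid x\le u]>0$.

The *natural range* is an interval $[a,b]$ of levels, with width $\Delta=b-a>0$. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1. Other logarithms are natural.

### 2.2 Self-reinforcing in-context learners

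**Assumption 1 (Self-reinforcement)** *There is a context score $z:\bigcup_{t\ge0}R^t\to[a,b]$, non-decreasing in each coordinate, with the following property. After tokens with scores $x_{1:t}$, the next token score has law $\pi_{z(x_{1:t})}$ under $p_0$.*

Every such $z$ defines a model, by choosing uniformly among tokens of equal score. By Eq. 1, steered generation follows
$$x_{t+1}\sim\pi_{z_t+\lambda},\qquad z_t:=z(x_{1:t}).\tag{2}$$
Steering is therefore equivalent to raising the context score, as in Anonymous (2027).

For a *binary concept*, $r$ is the indicator of a set of tokens and $\pi$ is uniform. Then $z$ is the model's log-odds for that set. The assumption says only that these log-odds are bounded and are a monotone function of the earlier indicators.

**Assumption 2 (In-context learning with exponent $\gamma\in(0,1]$)** *There is $C\ge1$ such that, for all $\alpha\in[a,b]$ and $t\ge1$,*
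$$\mathbb E_\alpha\big[(z(x_{1:t})-\alpha)^2\big]\le C\,t^{-\gamma}\log(2t).$$

On $[a,b]$, the divergence $\mathrm{KL}(\pi_\alpha\|\pi_z)$ is within constant factors of $(z-\alpha)^2$. Assumption 2 is thus a bound on the excess log-loss for the next token score. It makes no reference to steering or to self-generated text. Up to the logarithm, $\gamma=1$ is the parametric rate.

**Definition 1 (Exit time and critical coefficient)** *For the process in Eq. 2, set*
$$T_\lambda:=\inf\{t\ge0:z_t+\lambda\ge b\},\qquad \lambda_c:=\sup\big(\{0\}\cup\{\lambda:\mathbb P(T_\lambda=\infty)>0\}\big).$$

This is the exit rule of Anonymous (2027), applied to the sampled trajectory.

### 2.3 The largest critical coefficient

Define
$$\lambda_*(\gamma):=\max\big\{\lambda\ge0:\ \gamma H_u(\alpha+\lambda)\le H_u(\alpha)\ \text{ for some }u\in R^\circ,\ \alpha\in[a,b-2\lambda]\big\}.\tag{3}$$
The maximum exists by compactness. Since each $H_u$ is positive, continuous and strictly increasing, $\lambda_*(1)=0$ and $\lambda_*(\gamma)>0$ for $\gamma<1$.

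**Theorem 1 (Exact trade-off between learning and steering)** *Among models satisfying Assumptions 1 and 2 with exponent $\gamma$, the maximum of $\lambda_c$ is $\lambda_*(\gamma)$. More precisely:*

*(i) For every such model and every $\lambda>\lambda_*(\gamma)$, we have $T_\lambda<\infty$ almost surely.*

*(ii) For every $\gamma<1$ and $\delta\in(0,1)$, some such model has $\mathbb P(T_\lambda=\infty)>0$ for all $\lambda<\lambda_*(\gamma)$, and $\mathbb P(T_\lambda=\infty)\ge1-\delta$ for all $\lambda\le\lambda_*(\gamma)-\delta$.*

*Proof sketch.* Let $\alpha=\liminf z_t$. The steered text eventually dominates i.i.d. text at any level below $\alpha+\lambda$. On text at a level just above $\alpha$, the score falls to about $\alpha$ with probability at most $t^{-\gamma+o(1)}$. Monotonicity raises this probability to a power close to $\min_uH_u(\alpha+\lambda)/H_u(\alpha)$. If the result is summable, the score cannot keep returning to $\alpha$. This forces $\alpha>b-2\lambda$. The typical score is then above $b-\lambda$, which gives exit.

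For (ii), the model occasionally writes a block of tokens with its score held down to $\alpha$. Such a block is very unlikely in i.i.d. text at level $\alpha+\lambda_*$ or higher. On seeing one, the model can therefore cap its score at little cost in loss. Each block serves only for a finite time, so it must trigger a longer successor. The inequality in Eq. 3 is what allows a trigger that always fires after a block and rarely fires on i.i.d. text.

**Corollary 1 (Binary concepts)** *For a binary concept, $\lambda_*(\gamma)=\min\{\Delta/2,\lambda^\circ\}$, where $\lambda^\circ\ge0$ is the unique solution of*
$$\log(1+e^{b-2\lambda})=\gamma\log(1+e^{b-\lambda}).$$

For example, put the boundary at concept probability one half, so that $b=0$. Take $\gamma=1/2$ and $a\le-2$. Then $s=e^{-\lambda_*}$ solves $s^3+2s=1$, and $\lambda_*\approx0.79$.

### 2.4 The latest exit time

At $\gamma=1$ exit is certain for every $\lambda>0$, so it remains to ask how long it can be postponed. Consider first a running average of token scores with no unsteered drift. The mean-field integral in Theorem 2 of Anonymous (2027) gives intrinsic time $\Theta(1/\lambda)$, which is $e^{\Theta(1/\lambda)}$ tokens. The optimum is far larger.

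**Theorem 2 (Tower law)** *Let $\gamma=1$ and $\delta\in(0,1)$.*

*(i) For every model satisfying Assumptions 1 and 2, there is $K$ such that, for each $\lambda\in(0,1/4]$, with probability at least $1-\delta$,*
$$\log^*T_\lambda\le\Delta/\lambda+\log^*(1/\lambda)+K.$$

*(ii) There are a model satisfying Assumptions 1 and 2 and a constant $K$ such that, for each sufficiently small $\lambda>0$, with probability at least $1-\delta$,*
$$\log^*T_\lambda\ge\Delta/\lambda+\log^*(1/\lambda)-K.$$

*Proof sketch.* Every prefix of length $n$ has probability at least $e^{-O(n)}$ under each natural source. A learner must therefore overcome any such prefix after a time roughly exponential in $n$. Each time it does, the lower bound on its score rises by almost $\lambda$.

The model in (ii) uses the smallest upper confidence bound offered by any prefix. Its score at time $t$ then exceeds its largest score over the first $O(\log^2t)$ steps by little more than $\lambda$. Each gain of $\lambda$ costs one exponentiation.

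## 3 From the Extremal Bounds to Language Models

The upper bounds assume nothing about architecture. They apply to any model satisfying Eq. 1 and the two assumptions, and they extend in two ways.

**Scores outside the range.** If $z$ takes values outside $[a,b]$, clip it. Clipping preserves monotonicity and does not increase the error. The upper bounds then apply to the first time that $z_t<a$ or $z_t+\lambda\ge b$.

**Biased learners.** The upper bounds use only the one-sided error $(\alpha-z)_+$. Suppose Assumption 2 holds with $(\alpha-\varepsilon_0-z)_+$ in place of $z-\alpha$, for some $\varepsilon_0\ge0$. For $\lambda>\varepsilon_0$, apply the bounds to the score $\min\{z+\varepsilon_0,b\}$ at coefficient $\lambda-\varepsilon_0$. This generates the same process up to the same exit time, so
$$\lambda_c\le\lambda_*(\gamma)+\varepsilon_0.$$

Monotonicity, in contrast, is essential.

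**Proposition 1 (Non-monotone learners)** *For every $\lambda_0\in(0,\Delta)$ and $\delta\in(0,1)$, there is a non-monotone score $z$ with values in $[a,b]$ that satisfies Assumption 2 with $\gamma=1$, and for which Eq. 2 gives $\mathbb P(T_\lambda=\infty)\ge1-\delta$ for all $\lambda\le\lambda_0$.*

**Scope.** Anonymous (2027) fit a recursion with a constant update weight. It has bounded effective memory and falls outside Assumption 2, so our results do not contradict their measurements. We study one score, and exit means crossing its boundary. We make no claim about judged coherence, or about realizing the extremal models with a fixed transformer.

## 4 Conclusions

For self-reinforcing models steered by an exponential tilt, the in-context learning exponent determines the largest possible critical coefficient. A safe interval of coefficients can exist at every exponent below the parametric one. At the parametric rate it disappears, although exit can be delayed for a tower of height about $\Delta/\lambda$. Two questions remain open: the optimal exit time just above $\lambda_*(\gamma)$ when $\gamma<1$, and the corresponding limits for several interacting scores.

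## Appendix A: Technical Results

### A.1 Common tools

**Coupling.** Let $U_1,U_2,\dots$ be independent uniform variables, and let $x_t^\alpha$ be the $U_t$-quantile of $\pi_\alpha$. It is non-decreasing in $\alpha$. We realize Eq. 2 as $x_{t+1}=x_{t+1}^{z_t+\lambda}$. A set $A\subseteq R^t$ is *decreasing* if it is closed under lowering coordinates. For such a set, $\mathbb P_\alpha(A)$ is non-increasing in $\alpha$.

**A basic estimator.** Given $u\in R^\circ$, let $\phi(\alpha)=\mathbb P_\alpha(x>u)$. Let $\Psi:\mathbb R\to[a,b]$ be the inverse of $\phi$ on $[\phi(a),\phi(b)]$, extended by constants. It is non-decreasing and $B$-Lipschitz for some $B\ge1$. Let $S_n$ be the fraction of $x_1,\dots,x_n$ exceeding $u$, and put $\hat z_n=\Psi(S_n)$. This estimator is monotone. For $\alpha\in[a,b]$, the binomial variance and Hoeffding's inequality give
$$\mathbb E_\alpha(\hat z_n-\alpha)^2\le B^2/n,\qquad \mathbb P_\alpha(|\hat z_n-\alpha|>Bs)\le2e^{-2ns^2}.\tag{A.1}$$

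**Lemma 1** *Let $\kappa\ge1$, and suppose $H_u(\beta)\ge\kappa H_u(\alpha)$ for all $u\in R^\circ$. Then $\mathbb P_\beta(A)\le\mathbb P_\alpha(A)^\kappa$ for every decreasing $A\subseteq R^t$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Let $f(x)$ be the $\mathbb P_\alpha$-probability of the section of $A$ with first coordinate $x$. By induction, $\mathbb P_\beta(A)\le\mathbb E_\beta f^\kappa$. Since $f$ is non-negative and non-increasing, $f(x)=\sum_{u\in R}c_u\mathbf 1\{x\le u\}$ with $c_u\ge0$. Minkowski's inequality gives
$$(\mathbb E_\beta f^\kappa)^{1/\kappa}\le\sum_uc_u\mathbb P_\beta(x\le u)^{1/\kappa}\le\sum_uc_u\mathbb P_\alpha(x\le u)=\mathbb P_\alpha(A).\qquad\square$$

Put $o=\min R$ and $\rho=\pi_b(o)$. Define the event
$$G(n,\beta):=\{z_s+\lambda\ge\beta\text{ for all }s\ge n\}.$$

**Lemma 2** *Under Assumptions 1 and 2, let $\alpha\in[a,b]$, and let $\beta,\kappa$ be as in Lemma 1. For all $\varepsilon>0$ and $t>n\ge0$,*
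$$\mathbb P\big(G(n,\beta)\cap\{z_t<\alpha-\varepsilon\}\big)\le\big(C\rho^{-n}\varepsilon^{-2}t^{-\gamma}\log(2t)\big)^\kappa.$$

*Proof.* The set $A=\{w\in R^{t-n}:z(o^n,w)<\alpha-\varepsilon\}$ is decreasing. Since $\pi_\alpha(o)\ge\rho$, Markov's inequality gives
$$\rho^n\,\mathbb P_\alpha(A)\le\mathbb P_\alpha\big(z(x_{1:t})<\alpha-\varepsilon\big)\le C\varepsilon^{-2}t^{-\gamma}\log(2t).$$
On $G(n,\beta)$ we have $x_s\ge x_s^\beta$ for $s>n$, so $z_t\ge z(o^n,x^\beta_{n+1:t})$. The event in the statement therefore implies $x^\beta_{n+1:t}\in A$. Apply Lemma 1. $\square$

The upper bounds use Assumption 2 only through this lemma, which needs only the one-sided error.

### A.2 Proof of Theorem 1(i)

Let $Z=\liminf_tz_t\in[a,b]$. Consider rationals $\alpha\in[a,b]$, $\beta$ and $\varepsilon>0$ such that
$$\kappa:=\min_{u\in R^\circ}H_u(\beta)/H_u(\alpha)>1/\gamma.$$
For each $n$, the bound in Lemma 2 is summable in $t$. If $Z+\lambda>\beta$, then $G(n,\beta)$ holds for some $n$. By the Borel–Cantelli lemma, almost surely and simultaneously for all these triples,
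$$Z+\lambda>\beta\quad\Longrightarrow\quad Z\ge\alpha-\varepsilon.\tag{A.2}$$

Suppose $Z\le b-2\lambda$. Since $\lambda>\lambda_*(\gamma)$, Eq. 3 gives $\gamma H_u(Z+\lambda)>H_u(Z)$ for every $u\in R^\circ$. By continuity, there are rationals $\alpha\in(Z,b)$ and $\beta<Z+\lambda$ with $\kappa>1/\gamma$. A rational $\varepsilon\in(0,\alpha-Z)$ then contradicts Eq. A.2. Hence $Z>b-2\lambda$ almost surely.

It follows that $Z+\lambda>\max\{a,b-\lambda\}$. So, almost surely, $G(n,\beta)$ holds for some $n$ and some rational $\beta\in(\max\{a,b-\lambda\},b)$. Fix such a pair, and apply Lemma 2 with $\alpha=\beta$, $\kappa=1$ and $\varepsilon=\beta-(b-\lambda)$:
$$\mathbb P\big(G(n,\beta)\cap\{T_\lambda=\infty\}\big)\le\inf_{t>n}\mathbb P\big(G(n,\beta)\cap\{z_t<b-\lambda\}\big)=0.$$
A countable union completes the proof. $\square$

### A.3 Proof of Theorem 1(ii)

Choose $u$ and $\alpha$ attaining $\lambda_*=\lambda_*(\gamma)$ in Eq. 3. Put $H=H_u$ and $\beta=\alpha+\lambda_*$, so that
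$$\gamma H(\beta)\le H(\alpha),\qquad\beta+\lambda_*\le b.\tag{A.3}$$
Call a position *low* if its score is at most $u$. At level $\xi$ this has probability $q(\xi)=e^{-H(\xi)}$.

**Scales.** Take an integer $\ell_0\ge\max\{6,2/q(\beta)\}$ with $\ell_0^{-1/4}<H(\beta)$. Define
$$\ell_{k+1}=\ell_k^2,\qquad m_k=\ell_k^3,\qquad f_k=q(\beta)\exp(\ell_k^{-1/4})<1,\qquad N_k=\lceil2m_kf_k^{-\ell_k}\rceil,$$
$$n_0=m_0,\qquad n_{k+1}=n_k+N_km_{k+1}.$$
The increments $N_km_{k+1}$ at least double at each step, and the first exceeds $n_0$. Hence $n_{k+1}\le2N_km_{k+1}\le\ell_k^{10}f_k^{-\ell_k}$, which gives
$$\log n_{k+1}\le\ell_kH(\beta)-\ell_k^{3/4}+10\log\ell_k,\qquad\log n_k=O(\ell_k^{1/2}).\tag{A.4}$$

**Trigger sets.** There are $\ell_k$-element sets $J_{k,1},\dots,J_{k,N_k}\subseteq[m_k]$ such that every subset of $[m_k]$ of size at least $f_km_k$ contains one of them. To see this, drop the index $k$. A uniformly random $\ell$-set lies in a given subset of that size with probability at least
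$$(f-\ell/m)^\ell\ge f^\ell\big(1-1/(f\ell)\big)\ge f^\ell/2.$$
With $N$ independent choices, some such subset contains none of them with probability at most $2^me^{-Nf^\ell/2}\le(2/e)^m<1$.

**The model.** We define two kinds of decreasing events, both determined by $x_{1:n_k}$. In each, $i$ ranges over $0,\dots,n_k-m_k$.

- $W_k$ is the event that some window $i+[m_k]$ has at least $f_km_k$ low positions.
- $E_{k,j}$ is the event that, for some $i$, all positions in $i+J_{k,j}$ are low.

By the choice of the trigger sets, $W_k\subseteq\bigcup_jE_{k,j}$.

Divide the times $n_k\le t<n_{k+1}$ into $N_k$ consecutive *slots* of length $m_{k+1}$. Set $z_t=\alpha$ for $t<n_0$. For $t$ in slot $j$ of stage $k$, set
$$z_t=\min\{\hat z_t,\theta_t\},\qquad\theta_t=\begin{cases}\alpha&\text{on }E_{k,j},\\ \beta&\text{on }W_k\setminus E_{k,j},\\ b&\text{otherwise.}\end{cases}$$
Since the events are decreasing, $\theta_t$ is non-decreasing in the token scores. Thus Assumption 1 holds.

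**Learning.** Fix a source level $\xi\in[a,b]$. If $\theta_t\ge\xi$, then $|z_t-\xi|\le|\hat z_t-\xi|$. If $\theta_t<\xi$, then either $E_{k,j}$ holds and $\xi>\alpha$, or $W_k$ holds and $\xi>\beta$. Therefore
$$\mathbb E_\xi(z_t-\xi)^2\le B^2/t+\Delta^2\big(\mathbb P_\alpha(E_{k,j})+\mathbb P_\beta(W_k)\big).$$

A union bound gives $\mathbb P_\alpha(E_{k,j})\le n_ke^{-\ell_kH(\alpha)}$. By Eqs. A.3 and A.4,
$$\log\big(n_{k+1}^\gamma\,\mathbb P_\alpha(E_{k,j})\big)\le-\gamma\ell_k^{3/4}+O(\ell_k^{1/2}).$$
Since $f_k-q(\beta)\ge q(\beta)\ell_k^{-1/4}$, Hoeffding's inequality gives
$$\mathbb P_\beta(W_k)\le n_k\exp\big(-2q(\beta)^2\ell_k^{5/2}\big),$$
while $\log n_{k+1}=O(\ell_k)$. For large $k$, both probabilities are thus at most $n_{k+1}^{-\gamma}\le t^{-\gamma}$. The finitely many remaining times are absorbed into $C$, so Assumption 2 holds.

**Survival.** Let $\lambda<\lambda_*$, and put
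$$P_k=\Pr\big[\mathrm{Bin}(m_k,q(\alpha+\lambda))\ge f_km_k\big]>0.$$
Then $\mathbb P(W_0)=P_0$.

Condition on any $x_{1:n_k}$ in $W_k$, and let $j$ be the first index for which $E_{k,j}$ holds. Throughout slot $j$ we have $z_t\le\alpha$, and so $x_{t+1}\le x_{t+1}^{\alpha+\lambda}$. The variables on the right are i.i.d. and independent of $x_{1:n_k}$. The tokens generated in this slot form a window of length $m_{k+1}$ within the first $n_{k+1}$ positions. Hence $W_{k+1}$ has conditional probability at least $P_{k+1}$.

If every $W_k$ holds, then $z_t+\lambda\le\beta+\lambda<b$ for all $t$. Thus
$$\mathbb P(T_\lambda=\infty)\ge\prod_{k\ge0}P_k.$$
Since $f_k\downarrow q(\beta)<q(\alpha+\lambda)$, Hoeffding's inequality shows that $\sum_k(1-P_k)<\infty$. The product is therefore positive.

Finally, let $d=(q(\beta-\delta)-q(\beta))/2>0$. For large $\ell_0$, we have $q(\alpha+\lambda)-f_k\ge d$ for all $k$ and all $\lambda\le\lambda_*-\delta$. The product is then at least $1-\sum_ke^{-2d^2m_k}$, which exceeds $1-\delta$ once $\ell_0$ is large enough.

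For $\gamma=1$, the maximum $\lambda_*(1)=0$ is attained by the score $\hat z_t$, with $z_0=a$. $\square$

### A.4 Proof of Corollary 1

Here $R^\circ=\{0\}$ and $H(\alpha)=\log(1+e^\alpha)$. The function $\psi=\log H$ has derivative $(1-e^{-H})/H$, which is positive and decreasing. So $H(\alpha)/H(\alpha+\lambda)$ is non-decreasing in $\alpha$, and the best choice in Eq. 3 is $\alpha=b-2\lambda$. This choice is available exactly when $\lambda\le\Delta/2$.

The logarithm of $H(b-2\lambda)/H(b-\lambda)$ has derivative $\psi'(b-\lambda)-2\psi'(b-2\lambda)<0$. The ratio equals 1 at $\lambda=0$ and tends to 0 as $\lambda\to\infty$. It is therefore at least $\gamma$ exactly when $\lambda\le\lambda^\circ$. $\square$

### A.5 Proof of Theorem 2(i)

Choose $c\in(0,1]$ with $(\log H_u)'\ge c$ on $[a,b]$ for every $u\in R^\circ$. For a constant $D\ge1$ fixed below, set
$$\varepsilon=\lambda^2,\qquad\eta=c\varepsilon,\qquad\zeta_k=a+k(\lambda-2\varepsilon),\qquad n_0=\lceil D/\varepsilon\rceil,\qquad n_{k+1}=2^{n_k^2}.$$
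Let $G_k=\{z_s\ge\zeta_k\text{ for all }s\ge n_k\}$, so that $G_0$ always holds. Let $k_*$ be the first $k$ with $\zeta_k+\lambda\ge b$. Since $\lambda\le1/4$,
$$k_*\le\frac{\Delta}{\lambda-2\lambda^2}+1\le\frac\Delta\lambda+4\Delta+1.$$

For $k<k_*$, apply Lemma 2 with $\beta=\zeta_k+\lambda$, $\alpha=\beta-\varepsilon$ and $\kappa=1+\eta$. Both levels lie in $[a,b]$, and $\alpha-\varepsilon=\zeta_{k+1}$. With $Q=C\rho^{-n_k}\varepsilon^{-2}$, we obtain
$$\mathbb P(G_k\setminus G_{k+1})\le\sum_{t\ge n_{k+1}}\Big(\frac{Q\log(2t)}t\Big)^{1+\eta}\le\Big(\frac{8Q}\eta\Big)^2\sum_{t\ge n_{k+1}}t^{-1-\eta/2}\le\frac{192\,Q^2}{\eta^3}\,n_{k+1}^{-\eta/2}.$$
The middle step uses $\log(2t)\le(8/\eta)t^{\eta/4}$ and $(1-\eta/4)(1+\eta)\ge1+\eta/2$.

Because $\varepsilon n_k\ge D\ge1$, the last expression is at most
$$192\,C^2c^{-3}\,n_k^7\,\rho^{-2n_k}\,2^{-cDn_k/2}.$$
Choose $D$, independently of $\lambda$, so that this is at most $\delta2^{-n_k}$ for every $n_k\ge1$. Summing over $k$ gives $\mathbb P(G_{k_*})\ge1-\delta$. On $G_{k_*}$ we have $T_\lambda\le n_{k_*}$.

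Finally, $4n_{k+1}^2\le2^{4n_k^2}$, so $\log^*n_{k_*}\le k_*+\log^*(4n_0^2)$. Since $4n_0^2\le16D^2\lambda^{-4}$, the last term is at most $\log^*(1/\lambda)+O(1)$. $\square$

### A.6 Proof of Theorem 2(ii)

**The model.** Fix any $u\in R^\circ$. Choose $A\ge B$ with $\sum_{n\ge1}(2n)^{-2A^2/B^2}\le\delta$, and put $\omega(n,t)=A\sqrt{\log(2t)/n}$. Define $z_0=a$ and
$$z_t=\max\Big\{a,\ \min_{1\le n\le t}\big[\hat z_n+\omega(n,t)\big]-3\omega(t,t)\Big\}.$$
This score is monotone and does not depend on $\lambda$. Taking $n=t$ shows that $z_t\le b$.

**Learning.** Let $\alpha\in[a,b]$. By Eq. A.1 and a union bound, with $\mathbb P_\alpha$-probability at least $1-1/(2t)$ we have $|\hat z_n-\alpha|\le\omega(n,t)$ for all $n\le t$. The minimum then lies in $[\alpha,\alpha+2\omega(t,t)]$, so $|z_t-\alpha|\le3\omega(t,t)$. Hence
$$\mathbb E_\alpha(z_t-\alpha)^2\le\frac{9A^2\log(2t)}t+\frac{\Delta^2}{2t},$$
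which is Assumption 2 with $\gamma=1$.

**A recursion under steering.** Let $\lambda\le1/4$ and $M_n=\max_{s<n}z_s$. By the Azuma–Hoeffding inequality and the choice of $A$, with probability at least $1-\delta$,
$$S_n\le\frac1n\sum_{s<n}\phi(z_s+\lambda)+\frac{\omega(n,n)}B\qquad\text{for all }n\ge1.$$
We work on this event. It gives $\hat z_n\le M_n+\lambda+\omega(n,n)$, and therefore
$$z_t\le\max\big\{a,\ M_n+\lambda+2\omega(n,t)-3\omega(t,t)\big\}\qquad(1\le n\le t).\tag{A.5}$$

Set
$$n_0=\lceil\lambda^{-2}\log(1/\lambda)\rceil,\qquad n_1=\lceil\lambda^{-8}\rceil,\qquad n_{k+1}=\lceil2^{\sqrt{n_k}}\rceil\quad(k\ge1).$$
We apply Eq. A.5 on three ranges of times.

1. Let $1\le t\le n_0$. Since $\log(2t)/t$ is non-increasing on the positive integers, $\omega(t,t)\ge\omega(n_0,n_0)\ge\lambda$. Induction with $n=t$ gives $z_t=a$.
2. Let $n_0\le t<n_1$. Then $\log(2t)\le9\log(1/\lambda)$, so $\omega(n_0,t)\le3A\lambda$. Taking $n=n_0$ gives $M_{n_1}\le a+\lambda+6A\lambda$.
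3. Let $n_k\le t<n_{k+1}$ with $k\ge1$. Then $\log(2t)\le\sqrt{n_k}$, so $\omega(n_k,t)\le An_k^{-1/4}\le A\lambda^2$. Taking $n=n_k$ gives $M_{n_{k+1}}\le M_{n_k}+\lambda+2A\lambda^2$.

Thus $M_{n_k}\le a+6A\lambda+k(\lambda+2A\lambda^2)$ for all $k\ge1$. Take
$$k=\lfloor\Delta/\lambda\rfloor-\lceil2A\Delta+6A+2\rceil,$$
which is positive for small $\lambda$. Then $M_{n_k}+\lambda\le b-\lambda$, so $T_\lambda\ge n_k$.

The numbers $\nu_j=\sqrt{n_j}/4$ satisfy $\nu_1\ge1/\lambda$ and $\nu_{j+1}\ge2^{2\nu_j-2}\ge2^{\nu_j}$ for $j\ge1$. Hence $\log^*n_k\ge k-1+\log^*(1/\lambda)$. $\square$

### A.7 Proof of Proposition 1

Fix $u\in R^\circ$ and $\beta\in(a,b-\lambda_0)$. Define
$$d=\min_{0\le\lambda\le\lambda_0}\big[\phi(\beta+\lambda)-\phi(a+\lambda)\big]>0,\qquad D_k=\frac1k\sum_{i=1}^k\big(\mathbf 1\{x_{2i}>u\}-\mathbf 1\{x_{2i-1}>u\}\big).$$
Choose $N\ge1$ with $\sum_{k\ge N}e^{-kd^2/8}\le\delta$. If $t<2N$ or $D_{\lfloor t/2\rfloor}\ge d/2$, let $z_t$ equal $a$ for even $t$ and $\beta$ for odd $t$. Otherwise let $z_t=\hat z_t$.

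On i.i.d. scores, $D_k$ has mean zero, so $D_k\ge d/2$ has probability at most $e^{-kd^2/8}$. Together with Eq. A.1, this gives Assumption 2 with $\gamma=1$.

Now let $\lambda\le\lambda_0$, and consider the steered process whose score always alternates between $a$ and $\beta$. Its $D_k$ has mean at least $d$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $D_k\ge d/2$ for all $k\ge N$. On that event, the coupling makes it coincide with the process driven by $z$. Then $z_t+\lambda\le\beta+\lambda_0<b$ for all $t$. $\square$
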